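\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Entropy Power Inequality for Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When written with mutual informations, Lieb's form of the entropy power inequality makes sense for any two independent random vectors in $\R^n$. It is shown to hold without any density or moment assumption, up to a relative error that is exponentially small in the least Shannon entropy per dimension of their linear images. The constants depend on Lieb's weight but not on $n$. When this entropy is infinite, as it is for densities, the error vanishes and only Gaussian vectors achieve equality. The argument also yields the weak polynomial Freiman--Ruzsa theorem over the integers, with an asymptotically optimal dimension bound in its entropic form, and proves Tao's conjecture on the entropy of i.i.d.\ sums in torsion-free abelian groups.
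\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} entropy power inequality (EPI) of Shannon~\cite{Shannon48} and Stam~\cite{Stam59} reads, in the form given to it by Lieb~\cite{Lieb78},
\begin{equation}\label{lieb}
h(\sqrt{\lambda}X+\sqrt{1-\lambda}\,Y)\geq \lambda h(X)+(1-\lambda)h(Y),
\end{equation}
where $X,Y\in\R^n$ are independent and $0<\lambda<1$. For vectors with continuous positive densities, finite entropies and finite second moments, Rioul~\cite{Rioul17} derived~\eqref{lieb} by a change of variables, and showed in the same way that equality forces $X$ and $Y$ to be Gaussian with a common covariance. Gavalakis and Kontoyiannis~\cite{GK25} settled the equality case on the line assuming only finite differential entropies, and stability in $\R^n$ without moment assumptions was then studied in~\cite{EGK26}. All these results concern vectors with densities. The aim of this paper is to remove that restriction.

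One first needs a statement that does not refer to differential entropies. Let $S=X+Y$ and
\begin{equation}
\Delta_\lambda(X,Y)=\lambda I(Y;S)+(1-\lambda)I(X;S)\in[0,+\infty].
\end{equation}
This is defined for all distributions. It equals $h(S)-\lambda h(X)-(1-\lambda)h(Y)$ when the three differential entropies are finite. After rescaling $X$ and $Y$, inequality~\eqref{lieb} therefore becomes
\begin{equation}\label{epi}
\Delta_\lambda(X,Y)\geq \frac n2 H_2(\lambda),
\end{equation}
where $H_2(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$ and logarithms are natural. For discrete vectors of finite Shannon entropy $H$, the left side is $H(S)-\lambda H(X)-(1-\lambda)H(Y)$.

Inequality~\eqref{epi} cannot hold for all distributions. It fails for constants, and also for Gaussian vectors of suitable covariances carried by a proper subspace, where $n$ should be replaced by the dimension of the subspace. To measure such degeneracies, write $X/V$ for the image of $X$ in the quotient of $\R^n$ by a linear subspace $V$, agree that $H=+\infty$ for a distribution that is not discrete, and set
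\begin{equation}
H_*=\inf_{V\neq\R^n}\frac{H(X/V)+H(Y/V)}{n-\dim V}\in[0,+\infty].
\end{equation}
Thus $H_*=+\infty$ as soon as one of the two vectors has a density, or merely gives no mass to any affine hyperplane. If each vector has i.i.d.\ components, then $H_*=H(X_1)+H(Y_1)$ in every dimension (Appendix~\ref{C}). Throughout we let
\begin{equation}
\mu=\min(\lambda,1-\lambda),\qquad b=1+\lceil\log_2(1/\mu)\rceil,\qquad \varepsilon_N=25\,(8/9)^N.
\end{equation}

\begin{theorem}[EPI for arbitrary distributions]
Let $X,Y$ be any independent random vectors in $\R^n$ and let $0<\lambda<1$.
\begin{enumerate}
\item[(a)] For every integer $N\geq1$ there is a linear subspace $V\subseteq\R^n$ such that
\begin{equation}\label{structure}
\Delta_\lambda(X,Y)\geq(1-\varepsilon_N)\frac{\dim V}{2}H_2(\lambda)+\frac{\mu}{18bN}\bigl(H(X/V)+H(Y/V)\bigr).
\end{equation}
\item[(b)] One has
\begin{equation}\label{main}
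\Delta_\lambda(X,Y)\geq\Bigl(1-29\,e^{-H_*/(77b^2)}\Bigr)\frac n2H_2(\lambda).
\end{equation}
\item[(c)] If $H_*=+\infty$, then~\eqref{epi} holds, with equality if and only if $X/\sqrt\lambda$ and $Y/\sqrt{1-\lambda}$ are Gaussian with the same nonsingular covariance.
\end{enumerate}
\end{theorem}

Part (c) contains the theorem of~\cite{Rioul17}. The error term in (b) cannot be dropped: for every $n$ and $\lambda$, inequality~\eqref{epi} fails for some lattice distributions with arbitrarily large finite $H_*$ (Appendix~\ref{C}). The rate of decay and the numerical constants in the error term are not claimed to be optimal. Eliminating $\lambda$ gives a version of Shannon's form.

\begin{corollary}
For any independent random vectors $X,Y$ in $\R^n$,
\begin{equation}\label{shannon}
e^{-\frac2nI(X;S)}+e^{-\frac2nI(Y;S)}\leq 1+29\,e^{-H_*^{1/3}/6}.
\end{equation}
For discrete vectors of finite entropy, the left side is $\bigl(e^{\frac2nH(X)}+e^{\frac2nH(Y)}\bigr)/e^{\frac2nH(X+Y)}$.
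\end{corollary}

The earlier results for discrete distributions that are closest to the Theorem are of three kinds:
\begin{itemize}
\item \emph{General distributions, one-dimensional constant.} Tao~\cite{Tao10} proved that $H(X+Y)\geq H(X)+\frac12\log2-o(1)$ as $H(X)\to\infty$, for i.i.d.\ variables in a torsion-free abelian group. He conjectured a similar bound for several summands. See~\cite{HAT14} for bounds valid at all entropies, and~\cite{GGK26,Wang26} for recent extensions to prime fields and to independent summands.
\item \emph{Log-concave distributions.} For these, Tao's conjecture was proved on $\Z$ by Gavalakis~\cite{Gavalakis24}. Fradelizi, Gavalakis and Rapaport~\cite{FGR24} obtained the $n$-dimensional constant for isotropic log-concave distributions on $\Z^n$, with an error depending on $n$. Stability is studied in~\cite{GK25,TaoStab26}.
\item \emph{Dimension-free bounds without the sharp constant.} The weak polynomial Freiman--Ruzsa theorem over $\Z$ is due to Gowers, Green, Manners and Tao~\cite{GGMT25}, through a reduction~\cite{GMT25} to their theorem in characteristic two. In entropic form, it provides for i.i.d.\ finitely supported $X,Y\in\Z^n$ a subspace $V$ for which both $\dim V$ and $H(X/V)$ are at most an absolute constant times $d=H(X+Y)-H(X)$.
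\end{itemize}
For $\lambda=1/2$ and i.i.d.\ discrete vectors of finite entropy,~\eqref{structure} reads
\begin{equation}\label{pfr}
(1-\varepsilon_N)\frac{\log 2}{2}\dim V+\frac{H(X/V)}{36N}\leq d.
\end{equation}
This contains both Tao's inequality, with an exponentially small error, and the last theorem quoted. The constant $\frac12\log 2$ is optimal by Appendix~\ref{C}. To our knowledge, the sharp constant $\frac n2H_2(\lambda)$ had not been obtained for general discrete vectors when $n>1$, even with an error depending on $n$. Tao's conjecture is proved in Section~\ref{many}, in every dimension.

The proof observes $X$, $Y$ and $S$ in Gaussian noise, as in~\cite{Stam59,VerduGuo06,Rioul11}. The covariance of the noise, however, is adapted to the distributions and may be singular; its range supplies the subspace. No inverse theorem from additive combinatorics is used.

\section{From Any Distribution to a Flat One}

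Let $\Sigma$ be a positive semidefinite $n\times n$ matrix with rank $k$ and range $V$. Write $\Sigma=RR^\top$ where $R$ is $n\times k$, and let $Z\sim\mathcal N(0,\Id)$ in $\R^k$ be independent of all other vectors considered. For a random vector $T\in\R^n$ define
\begin{equation}
\varphi_T(\Sigma)=I(T;T+RZ),\qquad \xi_T=\E(Z\,|\,T+RZ),\qquad \J_T(\Sigma)=\E(\xi_T\xi_T^\top),\qquad \M_T(\Sigma)=\Id-\J_T(\Sigma).
\end{equation}
Once $R$ is chosen for $\Sigma$, the factor $\sqrt t\,R$ is used for $t\Sigma$. The matrix $\J_T$ is a normalized Fisher information along $V$, and $\M_T$ is the error covariance in the estimation of $Z$. Both lie between $0$ and $\Id$ in the semidefinite order $\preceq$. A small $\J_T$ means that $T$ looks flat along $V$ at the scale of the noise. If $k=0$, all statements about these matrices are void.

The following standard facts are proved in Appendices~\ref{A} and~\ref{B}, since they are needed here without moment assumptions.

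\begin{lemma}\label{basic}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\varphi_T$ is nonincreasing for $\preceq$ and continuous along decreasing sequences of matrices, and $\varphi_T(\Sigma)\geq H(T/V)$.
\item[(ii)] Let $\varphi_T(\Sigma)<\infty$. For a $k\times k$ matrix $W\succeq0$ put $\Sigma_W=R(\Id+W)^{-1}R^\top$. Then $t\mapsto\varphi_T(\Sigma_{tW})$ is finite and Lipschitz on $[0,\infty)$, with right derivative $\frac12\tr(W\M_T(\Sigma))$ at $0$. It is constant if this derivative is zero.
\item[(iii)] Let $\varphi_T(\Sigma)<\infty$. Then $\varphi_T(t\Sigma)$ is finite for all $t>0$, tends to $H(T/V)$ as $t\to\infty$, and
\begin{equation}\label{immse}
\varphi_T(s\Sigma)-\varphi_T(s'\Sigma)=\int_s^{s'}\tr\M_T(t\Sigma)\,\frac{\mathrm dt}{2t}\qquad(0<s<s').
\end{equation}
\item[(iv)] If $X,Y$ are independent and $I(X;X+Y)<\infty$, then $\varphi_X(\Sigma)<\infty$ for every nonsingular $\Sigma$.
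\end{enumerate}
\end{lemma}

Let $X,Y$ be independent and $S=X+Y$. The chain rule applied to $\varphi_S(\Sigma)=I(X,Y;S+RZ)$ gives
\begin{equation}\label{chain}
\varphi_S(\Sigma)=\varphi_Y(\Sigma)+I(X;S+RZ)=\varphi_X(\Sigma)+I(Y;S+RZ).
\end{equation}

We also need the classical Fisher information inequalities~\cite{Stam59,Blachman65}, whose proofs do not require $\Sigma$ to be invertible. Since $\xi_X=\E(Z\,|\,X+RZ,Y)$, one has $\xi_S=\E(\xi_X\,|\,S+RZ)$. Hence
\begin{equation}\label{dp}
\J_X(\Sigma)-\J_S(\Sigma)=\E\{(\xi_X-\xi_S)(\xi_X-\xi_S)^\top\}\succeq0,
\end{equation}
and likewise for $Y$. Next let $Z_1,Z_2$ be independent standard Gaussian vectors. If $t\geq 1$, $\sqrt t\,Z=Z_1+\sqrt{t-1}\,Z_2$ and $O=T+\sqrt t\,RZ$, then $\E(Z|O)=\sqrt t\,\E(Z_1|O)=\sqrt t\,\E\{\E(Z_1|T+RZ_1)\,|\,O\}$. Therefore
\begin{equation}\label{scale}
\J_T(t\Sigma)\preceq t\,\J_T(\Sigma)\qquad(t\geq1).
\end{equation}
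Finally, take $Z=\sqrt\lambda Z_1+\sqrt{1-\lambda}\,Z_2$, $O_1=X+\sqrt\lambda RZ_1$ and $O_2=Y+\sqrt{1-\lambda}\,RZ_2$. Then
\begin{equation}\label{blachman}
\xi_S=\E\bigl\{\sqrt\lambda\,\E(Z_1|O_1)+\sqrt{1-\lambda}\,\E(Z_2|O_2)\,\big|\,O_1+O_2\bigr\},
\end{equation}
which gives Stam's inequality
\begin{equation}\label{stam}
\J_S(\Sigma)\preceq\lambda\J_X(\lambda\Sigma)+(1-\lambda)\J_Y((1-\lambda)\Sigma).
\end{equation}

When $\varphi_S(\Sigma)<\infty$ define
\begin{equation}
\delta_\lambda(\Sigma)=\varphi_S(\Sigma)-\lambda\varphi_X(\lambda\Sigma)-(1-\lambda)\varphi_Y((1-\lambda)\Sigma).
\end{equation}
Every $\Sigma'\preceq\Sigma$ with range $V$ is of the form $\Sigma_W$, and any point of the path $\Sigma_{tW}$ can be taken as the origin in Lemma~\ref{basic}(ii). By~\eqref{stam}, $\delta_\lambda$ has a nonnegative right derivative all along this path. It is thus nonincreasing for $\preceq$ among matrices with range $V$, and by Lemma~\ref{basic}(iii),
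\begin{equation}\label{quotient}
\delta_\lambda(\Sigma)\geq\lim_{t\to\infty}\delta_\lambda(t\Sigma)=\Delta_\lambda(X/V,Y/V)\geq0.
\end{equation}

The main new ingredient combines the gaps in~\eqref{dp} and~\eqref{stam}. Put
\begin{equation}
\bar\J=\tfrac12(\J_X+\J_Y),\qquad \A(\Sigma)=\bar\J(\Sigma)-\J_S(\Sigma),\qquad \B(\Sigma)=\bar\J(\Sigma)-\J_S(2\Sigma).
\end{equation}
Then $\A\succeq0$ by~\eqref{dp}, and $\B\succeq0$ by~\eqref{stam} with weight $1/2$. If both are small, $\bar\J$ must be nearly a projection.

\begin{lemma}\label{key}
For any independent $X,Y$ and any $\Sigma\succeq0$, with all matrices evaluated at $\Sigma$,
\begin{equation}\label{keyineq}
\bar\J-\bar\J^2\preceq2(\A+\B).
\end{equation}
\end{lemma}

\begin{proof}
Fix $v\in\R^k$ and let $\|\cdot\|$ be the $L^2$ norm. Write $v\cdot\xi_X=f(X,Z)$ and $v\cdot\xi_Y=g(Y,Z)$, with the \emph{same} noise $Z$. Decompose $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0=\E(f|Z)$ and $g_0=\E(g|Z)$. Given $Z$, the variables $f_1$ and $g_1$ are independent and centered. By~\eqref{dp},
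\begin{equation}\label{rest}
r:=\|f_1\|^2+\|g_1\|^2\leq\|f-g\|^2\leq2\|f-v\cdot\xi_S\|^2+2\|g-v\cdot\xi_S\|^2=4\,v^\top\A v.
\end{equation}

Let $Z'$ be an independent copy of $Z$, and let $Z_1=(Z+Z')/\sqrt2$ and $Z_2=(Z-Z')/\sqrt2$. As in~\eqref{blachman}, $v\cdot\E(Z\,|\,S+\sqrt2RZ)$ is the conditional expectation of $\bigl(f(X,Z_1)+g(Y,Z_2)\bigr)/\sqrt2$ given $S+\sqrt2RZ$. Conditioning on $(X,Y,Z)$ instead can only increase the norm. In terms of the Mehler operator $Pf(x,z)=\E f(x,(z+Z')/\sqrt2)$, this gives
\begin{equation}\label{mehler}
v^\top\J_S(2\Sigma)v\leq\tfrac12\|Pf+Pg\|^2\leq\tfrac12\|P(f_0+g_0)\|^2+\tfrac12r,
\end{equation}
because $P(f_0+g_0)$, $Pf_1$ and $Pg_1$ are orthogonal and $P$ is a contraction.

The operator $P$ multiplies the Hermite component of degree $j$ by $2^{-j/2}$. The function $f_0+g_0$ has mean zero. Its component of degree one is $2(\bar\J v)\cdot Z$, since $\E(Zf)=\J_Xv$ and $\E(Zg)=\J_Yv$. Hence
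\begin{equation}
\|P(f_0+g_0)\|^2\leq|\bar\J v|^2+\tfrac14\|f_0+g_0\|^2\leq|\bar\J v|^2+v^\top\bar\J v-\tfrac12r,
\end{equation}
where the last step uses $\|f_0\|^2+\|g_0\|^2=2v^\top\bar\J v-r$. Inserting this in~\eqref{mehler} and using~\eqref{rest}, we obtain
\begin{equation}\label{keyform}
\J_S(2\Sigma)\preceq\tfrac12(\bar\J+\bar\J^2)+\A,
\end{equation}
which is~\eqref{keyineq}.
\end{proof}

We now choose the noise. Its covariance is reduced for as long as the information so revealed is paid for by the gaps $\A$ and $\B$. When this is no longer possible, every remaining direction is flat.

\begin{lemma}\label{flat}
Assume $\mathcal I=I(X;S)+I(Y;S)<\infty$. Let $L\geq1$ be an integer, $0<\eta<1$, and $K=2L/\eta+L-1$. For every positive definite $\Omega$ there is a matrix $0\preceq\Sigma\preceq\Omega$, with range $V$, such that $\varphi_S(\Sigma)<\infty$,
\begin{equation}\label{flatwindow}
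\bar\J(2^j\Sigma)\preceq\eta\,\Id\qquad(0\leq j<L),
\end{equation}
and
\begin{equation}\label{cost}
H(X/V)+H(Y/V)\leq2K\mathcal I+\varphi_X(\Omega)+\varphi_Y(\Omega)<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\varphi=\frac12(\varphi_X+\varphi_Y)$. By~\eqref{chain}, $\bar\varphi\leq\varphi_S\leq\bar\varphi+\mathcal I/2$. Where these functions are finite, define
\begin{equation}
\Psi(\Sigma)=\varphi_S(\Sigma)+\varphi_S(2\Sigma)-2\bar\varphi(\Sigma),\qquad
F(\Sigma)=\sum_{j=0}^{L-1}\bigl(K\Psi(2^j\Sigma)-\bar\varphi(2^j\Sigma)\bigr).
\end{equation}
One has $\Psi\leq\mathcal I$ because $\varphi_S(2\Sigma)\leq\varphi_S(\Sigma)$, and $\Psi(\Sigma)\geq\delta_{1/2}(2\Sigma)\geq0$ by~\eqref{quotient}. Let $\mathcal C$ be the set of $0\preceq\Sigma\preceq\Omega$ such that $\bar\varphi(\Sigma)<\infty$ and $F(\Sigma)\geq F(\Omega)$. It contains $\Omega$ by Lemma~\ref{basic}(iv). Since $F(\Omega)\geq-L\bar\varphi(\Omega)$, every $\Sigma\in\mathcal C$ satisfies
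\begin{equation}\label{budget}
\sum_{j=0}^{L-1}\bar\varphi(2^j\Sigma)\leq L\bigl(K\mathcal I+\bar\varphi(\Omega)\bigr).
\end{equation}
By Lemma~\ref{basic}(i), this implies~\eqref{cost}, and it also shows that $\mathcal C$ is closed under decreasing limits.

It follows that $\mathcal C$ has a minimal element. Indeed, starting from $\Sigma^{(1)}=\Omega$, choose $\Sigma^{(i+1)}\preceq\Sigma^{(i)}$ in $\mathcal C$ with trace within $1/i$ of the infimum over all such choices. The limit $\Sigma$ lies in $\mathcal C$, and no element of $\mathcal C$ below it has a smaller trace. If $\Sigma=0$ we are done, so assume $k\geq1$.

For $0\leq j<L$ write $\A_j=\A(2^j\Sigma)$, $\B_j=\B(2^j\Sigma)$ and $\M_j=\Id-\bar\J(2^j\Sigma)$, and let $\G=\sum_j(\A_j+\B_j)$. For $v\neq0$, Lemma~\ref{basic}(ii) shows that $t\mapsto F(\Sigma_{tvv^\top})$ has right derivative $\frac12v^\top(K\G-\sum_i\M_i)v$ at $0$. By minimality this cannot be positive, so
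\begin{equation}\label{stationary}
K\G\preceq\sum_{i=0}^{L-1}\M_i.
\end{equation}
The identity $\M_j-\M_{j+1}=\A_{j+1}-\B_j$ telescopes to give $\M_i\preceq\M_j+\G$ for all $0\le i,j<L$. Thus~\eqref{stationary} yields $K\G\preceq L\M_j+(L-1)\G$, that is, $2\G\preceq\eta\M_j$. By Lemma~\ref{key},
\begin{equation}\label{dichotomy}
\M_j-\M_j^2\preceq2\G\preceq\eta\M_j.
\end{equation}
Every eigenvalue of $\M_j$ is therefore either $0$ or at least $1-\eta$.

Suppose that $\M_jv=0$ for some $j$ and some $v\neq0$. Then $\G v=0$ by~\eqref{dichotomy}, so $\A_iv=\B_iv=\M_iv=0$ for all $i$. Consequently $v$ is in the kernels of $\M_X(2^i\Sigma)$ and $\M_Y(2^i\Sigma)$, and in those of $\M_S(2^i\Sigma)=\M_i+\A_i$ and $\M_S(2^{i+1}\Sigma)=\M_i+\B_i$. By Lemma~\ref{basic}(ii), $F(\Sigma_{tvv^\top})$ is constant in $t$, which contradicts minimality. This proves~\eqref{flatwindow}.
\end{proof}

Several ideas in this section have antecedents. The use of Hermite expansions to exploit the gap in Stam's inequality goes back to Brown~\cite{Brown82}. The principle that a small growth of entropy makes a distribution, at most scales, flat along a subspace and concentrated across it is that of Hochman's inverse theorem~\cite{Hochman15}; Lemma~\ref{key} may be seen as a dimension-free counterpart for Gaussian channels. Gaussian observations with an adaptively chosen covariance are familiar from Eldan's stochastic localization~\cite{Eldan13}, although the choice made here is deterministic.

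\section{Proof of the Inequality}

We first show that flatness over many consecutive scales produces the Gaussian constant in each flat direction, with an exponentially small loss. The last step is the hole-filling iteration known from elliptic regularity theory.

\begin{lemma}\label{gain}
Assume $\Delta_\lambda(X,Y)<\infty$. Let $N\geq1$ and $L=bN$. Let $\Sigma$ have rank $k$, with $\varphi_S(\Sigma)<\infty$ and $\bar\J(2^j\Sigma)\preceq\frac14\Id$ for $0\leq j<L$. Then
\begin{equation}\label{gainineq}
\Delta_\lambda(X,Y)\geq\delta_\lambda(2^L\Sigma/\mu)+(1-\varepsilon_N)\frac k2H_2(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry assume $\lambda=\mu\leq1/2$. Let $\ell=b-1$, so that $2^\ell\geq1/\lambda$. Define $u(t)=\varphi_S(t\Sigma)+\frac k2\log t$. By~\eqref{immse}, $u$ is an integral of $\tr\J_S(t\Sigma)/(2t)$. It is thus nondecreasing, and concave by~\eqref{scale}. Put
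\begin{equation}
e_j=u(2^{j+1})-u(2^j)\in\bigl[0,\tfrac k2\log2\bigr],\qquad w_j=e_j+\dots+e_{j+\ell-1}.
\end{equation}
The functions $i_X(t)=I(X;S+\sqrt t\,RZ)$ and $i_Y(t)=I(Y;S+\sqrt t\,RZ)$ are nonincreasing, and are bounded by $I(X;S)$ and $I(Y;S)$ respectively. Let $m_j=i_X(2^j)+i_Y(2^j)$. By~\eqref{immse} and~\eqref{chain},
\begin{equation}
m_j-m_{j+1}=\int_{2^j}^{2^{j+1}}\tr\A(t\Sigma)\,\frac{\mathrm dt}{t}.
\end{equation}
For $1\leq t\leq2^L$, the hypothesis and~\eqref{scale} give $\bar\J(t\Sigma)\preceq\frac12\Id$. Then~\eqref{keyform} gives $\J_S(2t\Sigma)\preceq\frac34\J_S(t\Sigma)+\frac74\A(t\Sigma)$. Taking traces and integrating against $\mathrm dt/(2t)$, we find
\begin{equation}\label{recursion}
e_{j+1}\leq\tfrac34e_j+m_j-m_{j+1}\qquad(0\leq j<L).
\end{equation}

We next relate these quantities to $\Delta_\lambda$. Fix $0\leq j\leq L$ and let $t=2^j/\lambda$. Since $(1-\lambda)t\geq\lambda t=2^j$,
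\begin{equation}\label{loss}
\Delta_\lambda(X,Y)\geq\lambda i_Y(\lambda t)+(1-\lambda)i_X((1-\lambda)t)+\lambda(m_0-m_j).
\end{equation}
By~\eqref{chain}, the first two terms on the right add up to
\begin{equation}
\delta_\lambda(t\Sigma)+\frac k2H_2(\lambda)-\lambda\bigl(u(t)-u(\lambda t)\bigr)-(1-\lambda)\bigl(u(t)-u((1-\lambda)t)\bigr).
\end{equation}
Here $\delta_\lambda(t\Sigma)\geq\delta_\lambda(2^L\Sigma/\lambda)$. By concavity and monotonicity of $u$,
\begin{equation}
(1-\lambda)\bigl(u(t)-u((1-\lambda)t)\bigr)\leq\lambda\bigl(u(t)-u(\lambda t)\bigr)\leq\lambda w_j.
\end{equation}
Hence $\gamma:=\Delta_\lambda(X,Y)-\delta_\lambda(2^L\Sigma/\lambda)-\frac k2H_2(\lambda)$ satisfies
\begin{equation}\label{gamma}
\gamma\geq\lambda(m_0-m_j-2w_j)\qquad(0\leq j\leq L).
\end{equation}

If $\gamma\geq0$ the lemma holds. Otherwise $m_0-m_j\leq2w_j$ for all $j\leq L$. Summing~\eqref{recursion} over $p\leq j<q$ then gives
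\begin{equation}\label{hole}
\sum_{p<j<q}e_j\leq3e_p+4(m_p-m_q)\leq3e_p+8w_q\qquad(0\leq p<q\leq L).
\end{equation}
For $0\leq r\leq N$, let $E_r$ be the sum of the $e_j$ over $N-r\leq j<N+(r+1)\ell$. For $r<N$ we may apply~\eqref{hole} with $p=N-r-1$ and $q=N+(r+1)\ell\leq L$. As $E_{r+1}=E_r+e_p+w_q$, we get $E_r\leq8(E_{r+1}-E_r)$, that is, $E_r\leq\frac89E_{r+1}$. The case $r=N-1$ of~\eqref{hole} also gives $E_{N-1}\leq11\ell\,\frac k2\log2$. Since $E_0=w_N$, inequality~\eqref{gamma} for $j=N$ yields
\begin{equation}
\gamma\geq-2\lambda E_0\geq-22\,(8/9)^{N-1}\,\frac k2\,\lambda\ell\log2.
\end{equation}
Finally $22\cdot\frac98<25$, and $\lambda\ell\log2\leq\lambda\log(1/\lambda)+\lambda\log2\leq H_2(\lambda)$. The last step holds because the concave function $-(1-\lambda)\log(1-\lambda)$ agrees with $\lambda\log2$ at $0$ and at $1/2$.
\end{proof}

\begin{proof}[Proof of part (a)]
If $\Delta_\lambda(X,Y)=+\infty$, take $V=\R^n$. Otherwise $\Delta_\lambda(X/V,Y/V)$ is finite for every $V$, by data processing. Choose $V$ of largest dimension among the subspaces that satisfy
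\begin{equation}\label{good}
\Delta_\lambda(X,Y)\geq\Delta_\lambda(X/V,Y/V)+(1-\varepsilon_N)\frac{\dim V}2H_2(\lambda);
\end{equation}
the zero subspace is one of them. If $V=\R^n$ we are done.

Otherwise consider $X'=X/V$ and $Y'=Y/V$ in $\R^n/V\cong\R^{n-\dim V}$. Apply Lemma~\ref{flat} to this pair with $L=bN$, $\eta=1/4$ and $\Omega=t\Id$, so that $K\leq9bN$ and $\mathcal I\leq\Delta_\lambda(X',Y')/\mu$. Let $V'$ be the range of the resulting matrix. By Lemma~\ref{gain} and~\eqref{quotient},
\begin{equation}
\Delta_\lambda(X',Y')\geq\Delta_\lambda(X'/V',Y'/V')+(1-\varepsilon_N)\frac{\dim V'}2H_2(\lambda).
\end{equation}
The preimage of $V'$ in $\R^n$ therefore satisfies~\eqref{good}, and maximality forces $V'=\{0\}$. Thus~\eqref{cost} gives
\begin{equation}
H(X')+H(Y')\leq\frac{18bN}{\mu}\Delta_\lambda(X',Y')+\varphi_{X'}(t\Id)+\varphi_{Y'}(t\Id).
\end{equation}
The last two terms vanish as $t\to\infty$, by Lemma~\ref{basic}(iii). Substitution in~\eqref{good} gives~\eqref{structure}.
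\end{proof}

\begin{proof}[Proof of part (b)]
We may assume $\Delta_\lambda(X,Y)<\infty$. If $H_*=+\infty$, the subspace in~\eqref{structure} must be $\R^n$, and letting $N\to\infty$ gives~\eqref{epi}. If $H_*<9b^2$, the right side of~\eqref{main} is negative.

In the remaining case take $N=\lfloor H_*/(9b^2)\rfloor$. Since $H_2(\lambda)\leq\mu(1+\log(1/\mu))\leq\mu b$, the last term of~\eqref{structure} is at least
\begin{equation}
\frac{\mu H_*}{18bN}(n-\dim V)\geq\frac{\mu b}2(n-\dim V)\geq\frac{n-\dim V}2H_2(\lambda).
\end{equation}
Hence $\Delta_\lambda(X,Y)\geq(1-\varepsilon_N)\frac n2H_2(\lambda)$. Moreover $\varepsilon_N\leq29\,e^{-H_*/(77b^2)}$, because $25\cdot\frac98<29$ and $\frac19\log\frac98>\frac1{77}$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Let $x=e^{-\frac2nI(Y;S)}$ and $y=e^{-\frac2nI(X;S)}$, and suppose that $x+y=1+\omega$ with $0<\omega\leq1$. Then $x,y\geq\omega$. Take $\lambda=x/(x+y)$, so that $\mu\geq\omega/2$ and $\Delta_\lambda(X,Y)=\frac n2\bigl(H_2(\lambda)-\log(1+\omega)\bigr)$. As $\log(1+\omega)\geq\omega\log2$ and $H_2(\lambda)\leq\log2$, part (b) gives $\omega\leq29\,e^{-H_*/(77b^2)}$. With $z=\log(29/\omega)$ we have $b\leq\log_2(8/\omega)\leq z/\log2$. Thus $z^3\geq(\log2)^2H_*/77\geq H_*/216$, which is~\eqref{shannon}.
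\end{proof}

\section{The Case of Equality}

Suppose that $H_*=+\infty$ and that equality holds in~\eqref{epi}. Fix $t>0$ and $N\geq1$, and apply Lemma~\ref{flat} with $L=bN$, $\eta=1/4$ and $\Omega=\mu2^{-L}t\,\Id$. The entropies in~\eqref{cost} are finite, so $V=\R^n$. Since $2^L\Sigma/\mu\preceq t\Id$, Lemma~\ref{gain} gives
\begin{equation}
0\leq\delta_\lambda(t\Id)\leq\delta_\lambda(2^L\Sigma/\mu)\leq\varepsilon_N\frac n2H_2(\lambda).
\end{equation}
Letting $N\to\infty$ shows that $\delta_\lambda(t\Id)=0$ for every $t>0$. By~\eqref{immse}, equality then holds in~\eqref{stam} at $\Sigma=t\Id$ for almost every $t$.

Fix such a $t$ and take $R=\sqrt t\,\Id$. The outer conditional expectation in~\eqref{blachman} preserves the norm of its argument, and so equals it almost surely. The vectors $O_1$, $O_2$ and $O_1+O_2$ have smooth positive densities $p_1$, $p_2$ and $p$, being sums with an independent nondegenerate Gaussian term (see, e.g.,~\cite[Prop.~2]{Rioul17}). Differentiating the Gaussian kernel gives $\xi_S=-\sqrt t\,\nabla\log p(O_1+O_2)$ and $\E(Z_1|O_1)=-\sqrt{\lambda t}\,\nabla\log p_1(O_1)$, and similarly for $O_2$. Hence
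\begin{equation}
\nabla\log p(x+y)=\lambda\nabla\log p_1(x)+(1-\lambda)\nabla\log p_2(y)
\end{equation}
for all $x,y\in\R^n$. Differentiating in $x$ and in $y$, we get
\begin{equation}
\nabla^2\log p(x+y)=\lambda\nabla^2\log p_1(x)=(1-\lambda)\nabla^2\log p_2(y).
\end{equation}
All three Hessians are therefore constant, and $O_1,O_2$ are Gaussian with covariances $\lambda C$ and $(1-\lambda)C$ for some matrix $C$. Dividing their characteristic functions by those of the noises shows that $X$ and $Y$ are Gaussian with covariances $\lambda(C-t\Id)$ and $(1-\lambda)(C-t\Id)$. The matrix $C-t\Id$ is nonsingular, for otherwise $H_*=0$.

Conversely, such vectors have $I(Y;S)=\frac n2\log\frac1\lambda$ and $I(X;S)=\frac n2\log\frac1{1-\lambda}$, which gives equality in~\eqref{epi}. Part (c), and with it the Theorem, is proved.\hfill\qedsymbol

\section{The Case of Several Summands}\label{many}

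Artstein, Ball, Barthe and Naor~\cite{ABBN04} proved that the partial sums $S_m$ of i.i.d.\ real variables with a density and finite variance satisfy $h(S_{m+1})\geq h(S_m)+\frac12\log\frac{m+1}m$. Tao~\cite{Tao10} conjectured the same for Shannon entropy in a torsion-free abelian group, up to an error that tends to zero as $H(S_1)\to\infty$ for each fixed $m$. This follows from Lemma~\ref{flat}, with a relative error that is uniform in $m$ and $n$.

\begin{proposition}\label{tao}
Let $X_1,X_2,\ldots$ be i.i.d.\ in $\R^n$ with any distribution, let $S_m=X_1+\dots+X_m$, and suppose that $h_*=\inf_{V\neq\R^n}H(X_1/V)/(n-\dim V)$ lies in $(0,+\infty]$. Then for every $m\geq1$,
\begin{equation}\label{mono}
I(X_{m+1};S_{m+1})\geq\frac n2\log\frac{m+1}m-\frac n{mh_*}.
\end{equation}
In particular, for i.i.d.\ discrete variables in a torsion-free abelian group with $0<H(X_1)<\infty$,
\begin{equation}\label{taoconj}
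H(S_{m+1})\geq H(S_m)+\frac12\log\frac{m+1}m-\frac1{mH(X_1)}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\tau=1+1/m$, $\Gamma(V)=I(X_{m+1}/V;S_{m+1}/V)$ and $\Gamma=\Gamma(\{0\})$. We may assume $\Gamma<\infty$ and $h_*>2$, since~\eqref{mono} is trivial otherwise. Fix a finite $K$ with $2<K\leq h_*$ and let $\eta=2/K$.

We first recall the argument of~\cite{ABBN04,MadimanBarron07} for
\begin{equation}\label{abbn}
\J_{S_{m+1}}(\tau\Sigma)\preceq\J_{S_m}(\Sigma).
\end{equation}
Let $O_i=X_i+RZ_i/\sqrt m$ for $1\leq i\leq m+1$, with independent standard Gaussian $Z_i$. Each vector $\zeta_i=\E\bigl(m^{-1/2}\sum_{j\neq i}Z_j\,\big|\,\sum_{j\neq i}O_j\bigr)$ is centered with covariance $\J_{S_m}(\Sigma)$. The left side of~\eqref{abbn} is the covariance of $\E\bigl(\sum_i\zeta_i\,\big|\,\sum_iO_i\bigr)/\sqrt{m(m+1)}$. The variance drop lemma~\cite{ABBN04,MadimanBarron07} states that $\E(\sum_if_i)^2\leq m\sum_i\E f_i^2$ for centered square-integrable functions $f_1,\dots,f_{m+1}$ of $m+1$ independent variables, where $f_i$ does not depend on the $i$th variable. Taking $f_i=v\cdot\zeta_i$ gives~\eqref{abbn}.

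Now let $\Sigma$ have range $V$, with $\varphi_{S_m}(\Sigma)<\infty$ and $\J_{S_m}(\Sigma)\preceq\eta\Id$. By~\eqref{chain},
\begin{equation}
\Gamma\geq\bigl(\varphi_{S_{m+1}}(\tau\Sigma)-\varphi_{S_m}(\Sigma)\bigr)+\bigl(\varphi_{S_{m+1}}(\Sigma)-\varphi_{S_{m+1}}(\tau\Sigma)\bigr).
\end{equation}
When $\Sigma$ is replaced by $t\Sigma$, the first bracket is nonincreasing in $t$ by~\eqref{immse} and~\eqref{abbn}, and it tends to $\Gamma(V)$. In the second bracket we use~\eqref{immse} and $\J_{S_{m+1}}(t\Sigma)\preceq t\eta\Id$ for $t\geq1$, which follows from~\eqref{dp} and~\eqref{scale}. The result is
\begin{equation}\label{goodm}
\Gamma\geq\Gamma(V)+\frac{\dim V}2\Bigl(\log\tau-\frac\eta m\Bigr).
\end{equation}

Let $V$ now be a subspace of largest dimension that satisfies~\eqref{goodm}. The chain rule and data processing give
\begin{equation}
I(S_{2m}-S_m;S_{2m})\leq\sum_{j=m+1}^{2m}I(X_j;S_j)\leq m\Gamma,
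\end{equation}
and likewise in the quotient. Two independent copies of $S_m/V$ thus have $\mathcal I\leq2m\Gamma(V)$. If $V\neq\R^n$, apply Lemma~\ref{flat} to them with $L=1$ and $\Omega=t\Id$. The resulting matrix must be zero, since otherwise the preceding paragraph, applied in $\R^n/V$, would enlarge $V$. Letting $t\to\infty$ in~\eqref{cost} gives $H(S_m/V)\leq2mK\,\Gamma(V)$. But $H(S_m/V)\geq H(X_1/V)\geq K(n-\dim V)$. Therefore
\begin{equation}
\Gamma(V)\geq\frac{n-\dim V}{2m}\geq\frac{n-\dim V}2\log\tau,
\end{equation}
which is also true if $V=\R^n$. Together with~\eqref{goodm}, this yields $\Gamma\geq\frac n2\log\tau-\frac n{mK}$. Letting $K\to h_*$ proves~\eqref{mono}.

For~\eqref{taoconj}, the support of $X_1$ generates a countable torsion-free abelian group. Such a group embeds in a rational vector space of countable dimension, hence in $\R$, and~\eqref{mono} applies with $n=1$.
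\end{proof}

\appendices

\section{Proof of Lemma~\ref{basic}: Derivatives}\label{A}

The monotonicity in (i) is data processing. Combined with the lower semicontinuity of mutual information under weak convergence, it gives continuity along decreasing sequences. Since $T/V$ is a function of $T$ and also of $T+RZ$, one has $\varphi_T(\Sigma)\geq I(T/V;T/V)=H(T/V)$.

For (ii) we use the I-MMSE relation of Guo, Shamai and Verd\'u~\cite{GSV05}: if $U$ has finite second moments and $Z'$ is an independent standard Gaussian vector, then $t\mapsto I(U;\sqrt t\,U+Z')$ has derivative $\frac12\E|U-\E(U\,|\,\sqrt t\,U+Z')|^2$ on $[0,\infty)$. This derivative is at most $\frac12\tr\operatorname{Cov}(U)$, with equality at $t=0$.

Let $\Lambda$ be a left inverse of $R$ and $Q=\Lambda T$. The linear bijection $x\mapsto(x/V,\Lambda x)$ takes $T$ to $(T/V,Q)$ and $T+RZ$ to $(T/V,Q+Z)$. The two observations $Q+Z$ and $\sqrt t\,W^{1/2}Q+Z'$ admit a sufficient statistic equal to $Q$ plus Gaussian noise of covariance $(\Id+tW)^{-1}$. By the chain rule,
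\begin{equation}
\varphi_T(\Sigma_{tW})=\varphi_T(\Sigma)+I\bigl(W^{1/2}Q;\sqrt t\,W^{1/2}Q+Z'\,\big|\,T+RZ\bigr).
\end{equation}
Given $T+RZ$, the vector $Q$ is a constant minus $Z$. Its conditional covariance is thus almost surely finite, with mean $\M_T(\Sigma)$. Applying the I-MMSE relation conditionally, with dominated convergence, gives the Lipschitz property and the derivative at $0$. If this derivative is zero, $W^{1/2}Q$ is conditionally constant and the last term vanishes for all $t$.

Taking $W=\Id$ at each matrix $t\Sigma$ shows that $t\mapsto\varphi_T(t\Sigma)$ is finite and locally Lipschitz on $(0,\infty)$, with left derivative $-\tr\M_T(t\Sigma)/(2t)$. This gives~\eqref{immse}.\hfill\qedsymbol

\section{Proof of Lemma~\ref{basic}: Truncations}\label{B}

To find the limit in (iii), write
\begin{equation}
\varphi_T(t\Sigma)=H(T/V)+I(Q;Q+\sqrt t\,Z\,|\,T/V).
\end{equation}
Let $\kappa(T)\geq0$ be the divergence of $\mathcal N(Q,\Id)$ from the conditional distribution of $Q+Z$ given $T/V$. Its mean is $I(Q;Q+Z\,|\,T/V)<\infty$. Let $E$ be the indicator of $\{|Q|>r\}$. Conditioning on $E$ costs at most $H(E)$. Given $E=0$, the information is at most $r^2/(2t)$. Given $E=1$ and for $t\geq1$, it is at most its value at $t=1$, which is bounded by the mean divergence from any reference distribution depending only on $T/V$. Hence
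\begin{equation}
I(Q;Q+\sqrt t\,Z\,|\,T/V)\leq H(E)+\frac{r^2}{2t}+\E\{E\,\kappa(T)\}.
\end{equation}
Letting $t\to\infty$ and then $r\to\infty$ completes the proof of (iii).

For (iv), choose $r$ with $p=\P(|Y|\leq r)>0$. Let $Y'$ be independent of $X$ and distributed as $Y$ given $|Y|\leq r$. Conditioning on the indicator of this event gives $p\,I(X;X+Y')\leq I(X;X+Y)+\log2$. With $O=X+Y'+RZ$,
\begin{equation}
\varphi_X(\Sigma)\leq I(X;O,Y')\leq I(X;O)+I(Y';X,O)\leq I(X;X+Y')+I(Y';Y'+RZ).
\end{equation}
The last term is finite because $Y'$ is bounded and $\Sigma$ is nonsingular.\hfill\qedsymbol

\section{Necessity of an Error Term}\label{C}

\begin{proposition}
For every $n$ and $\lambda$ there are independent $X,Y\in\Z^n$ with arbitrarily large finite $H_*$ such that $\Delta_\lambda(X,Y)<\frac n2H_2(\lambda)$. For $\lambda=1/2$ they can be taken identically distributed.
\end{proposition}

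\begin{proof}
Let $\theta(s)=\sum_{j\in\Z}e^{-j^2/(2s)}$. Let $X$ and $Y$ have i.i.d.\ components with probabilities proportional to $e^{-j^2/(2\lambda s)}$ and $e^{-j^2/(2(1-\lambda)s)}$ respectively. Then $H(X_1)=\log\theta(\lambda s)+\E X_1^2/(2\lambda s)$, and similarly for $Y_1$. Gibbs' inequality gives $H(X_1+Y_1)\leq\log\theta(s)+(\E X_1^2+\E Y_1^2)/(2s)$. The second moments cancel, leaving
\begin{equation}
\frac1n\Delta_\lambda(X,Y)\leq\log\theta(s)-\lambda\log\theta(\lambda s)-(1-\lambda)\log\theta((1-\lambda)s)<\frac12H_2(\lambda).
\end{equation}
The last inequality holds because $\theta(s)/\sqrt{2\pi s}=\sum_je^{-2\pi^2sj^2}$, by Poisson summation, is strictly decreasing in $s$.

A linear map of rank $r$ has $r$ independent columns. Conditioning on the other $n-r$ components shows that the image of $X$ has entropy at least $rH(X_1)$, with equality for a coordinate projection. The same holds for $Y$. Hence $H_*=H(X_1)+H(Y_1)$, which is finite and tends to infinity with $s$.
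\end{proof}

In this example $\Delta_\lambda$ stays bounded as $s\to\infty$. Any inequality of the form~\eqref{structure} or~\eqref{pfr} with a fixed positive coefficient for the entropies therefore forces $V=\R^n$ for large $s$, and its coefficient of $\dim V$ must be smaller than $\frac12H_2(\lambda)$.

\end{document}
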